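# When Does One Outcome Identify Two Latent Inputs? Nonadditive Random Functions with an Unknown Aggregator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=r(n_1(X_1,\varepsilon_1),n_2(X_2,\varepsilon_2))$, in which one observed outcome is produced from two inputs that are never observed. All three functions are unknown. Each input has its own regressors and is monotone in its own independent unobservable. The aggregator $r$ is smooth, has positive partial derivatives, and is onto in each argument. One input satisfies a completeness condition, and the other a condition that generalizes ordinary smoothness. We prove that $r$ is then always identified, up to a relabeling of its arguments. The entire random function is identified unless $r$ can be relabeled to satisfy $r(u+1,v-1)=r(u,v)$, as additive aggregators can. For every such $r$, identification fails for some inputs. We use no measurement of the inputs, no second outcome, and no regressor value that removes an unobservable. Bounded regressors can suffice when all candidate aggregators satisfy a stronger nonadditivity condition. We extend the identification of the random function to any number of inputs that are combined in pairs, and give an estimator that is consistent on compact parameter sets.

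**Keywords:** nonparametric identification, nonseparable models, multivariate unobservables, latent inputs, complementarity

## 1. Introduction

Nonparametric models with nonadditive unobservables usually allow one unobservable for each observed outcome. In the basic model of Matzkin (2001, 2003), $Y=m(X,\varepsilon)$ is increasing in a scalar $\varepsilon$, and $m$ is recovered from conditional quantiles. The cost is that each individual keeps the same rank in the distribution of $Y$ at every value of $X$. This is implausible when the outcome is produced from several unobserved inputs. If achievement depends on the quality of the home and on the quality of the school, a policy that improves schools changes the relative importance of the two, and so reorders the children.

For such situations, Matzkin (2001, Section 4) proposed the model

$$Y=r\big(n_1(X_1,\varepsilon_1),\dots,n_K(X_K,\varepsilon_K)\big). \tag{1.1}$$

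Her Theorem 3 identifies the functions $n_k$ when $r$ is known and each $X_k$ has a value at which $n_k$ is a known constant. Setting all regressors but one to these values gives back the scalar model. However, $r$ is often the object of interest, and regressor values that eliminate the randomness of an input are rarely available.

We show that, with two inputs, both requirements can be replaced by conditions on how richly the regressors move the inputs. The unobservables are independent, as in her theorem. The aggregator $r$ is smooth and increasing, and either input can offset any change in the other. One input is *complete*, in the usual sense. The other is *regular*, which in a location model holds when the error is ordinary smooth and has a finite mean.

Under these conditions, Theorem 1 shows that the ordinal structure of $r$ is always identified. In particular, the data determine whether the two unobserved inputs enter additively. The theorem also characterizes the aggregators for which the whole function $m(x,\varepsilon_1,\varepsilon_2)$ is always identified: they are exactly those that have no symmetry. Sums and products, the leading examples of (1.1), have symmetries. An arbitrarily small perturbation removes them. Thus the familiar impossibility of splitting a convolution into its factors is the exceptional case, and interaction between the inputs is itself a source of identification.

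Knowledge of $m$ gives the joint distribution of the outcomes at different values of $X$. It therefore gives the distribution of individual effects, although the outcome need not be rank invariant. Under constant returns to scale, the latent inputs are recovered up to their units of measurement.

Theorem 2 requires regularity only on one interval, which allows bounded regressors, in exchange for a stronger condition on all candidate aggregators. Theorem 3 treats any number of inputs that are combined in pairs, when all but one are regular. If the inputs enter one after another and are regular in all candidate models, neither the existence of these stages nor their order needs to be known.

Earlier work on several unobservables uses other sources of information. Matzkin (2008) and Chernozhukov, Galichon, Henry and Pass (2021) have as many outcomes as unobservables. Hoderlein and Mammen (2007) allow arbitrary heterogeneity and identify local averages of derivatives. Beran and Hall (1992) study linear random coefficients, and Fox and Gandhi (2009) study mixtures of finitely many types. Lewbel and Pendakur (2017), whose model is the closest to ours, allow an unknown outer function. Their inner functions are the products $X_k\varepsilon_k$, so that $X_k=0$ removes the $k$th unobservable.

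A second literature identifies functions of latent inputs from additional observations. Hu and Schennach (2008) and Cunha, Heckman and Schennach (2010) use noisy measurements. Schennach (2013) uses a second outcome and regression functions that are one-to-one in the latent vector. Bang, Gao, Postlewaite and Sieg (2021) observe one of the two inputs for each unit. Model (1.1) also appears in mathematical psychology, where Ashby and Townsend (1980) and Dzhafarov and Schweickert (1995) test whether a response time decomposes under addition or under another given associative and commutative operation.

Our proof borrows two ideas. The maps that compare isoquants are those of web geometry (Blaschke and Bol (1938)), which Debreu (1960) used to characterize additive utility. The use of distinct eigenvalues to separate the values of a latent variable is familiar from Hu and Schennach (2008). Here the eigenvalue equation comes from the technology, with no measurement system.

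Section 2 describes the model, and Section 3 contains the main results. Section 4 treats more than two inputs, Section 5 treats estimation, and Section 6 summarizes. The theorems are proved in Appendix A, using three standard results that are stated in Appendix B.

## 2. The Model

The basic model is

$$Y=m(X,\varepsilon)=r(U_1,U_2),\qquad U_k=n_k(X_k,\varepsilon_k),\quad k=1,2, \tag{2.1}$$

where only $Y$ and $X=(X_1,X_2)$ are observed. Let $\mathcal R_K$ be the set of $C^\infty$ functions from $\mathbb R^K$ to $\mathbb R$ that have strictly positive partial derivatives and map $\mathbb R$ onto $\mathbb R$ in each argument when the others are fixed. Thus $\mathcal R_1$ is the set of increasing diffeomorphisms of $\mathbb R$. Let $P_k(\cdot|x_k)$ and $F_k(\cdot|x_k)$ denote the distribution and the cdf of $n_k(x_k,\varepsilon_k)$.

**Assumption I.1:** The support of $X$ is a product $A_1\times A_2$, with $A_k\subset\mathbb R^{L_k}$. The variables $\varepsilon_1$, $\varepsilon_2$ and $X$ are mutually independent, and each $\varepsilon_k$ is uniform on $(0,1)$. Each $n_k:A_k\times(0,1)\to\mathbb R$ is continuous, and is nondecreasing in $\varepsilon_k$.

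**Assumption I.2:** $r\in\mathcal R_2$.

**Assumption I.3:** The second input is *complete*: if $h:\mathbb R\to\mathbb R$ is bounded and left continuous, and $\int h\,dP_2(\cdot|x_2)=0$ for all $x_2\in A_2$, then $h\equiv0$.

A triple $(r,n_1,n_2)$ that satisfies these assumptions will be called a *structure*.

The uniform distribution in Assumption I.1 is a normalization. The regressors may be dependent, and $n_k$ may be free of $\varepsilon_k$, so the number of unobservables that matter is not specified in advance. Other covariates can be handled by conditioning on them.

When the variables are logarithms, Assumption I.2 requires each input to be essential and output to be unbounded in each input. This holds for a sum of Cobb-Douglas functions with positive exponents. It fails for a CES function with elasticity different from one.

Assumption I.3 follows from bounded completeness when $U_2$ has support $\mathbb R$ (see Newey and Powell (2003) on completeness). It holds, for example, when $U_2$ is $X_2$ plus a normal error and $A_2$ contains an interval.

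The next property will be required of the first input of the true structure only. We identify a function $\psi$ with the signed measure $\psi(u)\,du$.

**Definition:** *Input $k$ is regular on an open interval $I$ if, for every $\psi\in C_c^\infty(I)$, there is a finite signed measure $a$ on $A_k$ such that $\int P_k(\cdot|x_k)\,a(dx_k)=\psi$.*

An input that is regular on $\mathbb R$ is complete. Three examples follow.

(a) Let $U_1=X_1+\eta$ and $A_1=\mathbb R$. Suppose that $E|\eta|<\infty$ and that $\eta$ is ordinary smooth (Fan (1991)), in the sense that its characteristic function satisfies $|\varphi(s)|\ge c(1+|s|)^{-q}$ for some $c,q>0$. Then $\hat\psi/\varphi$ and its derivative are square integrable, so $\hat\psi/\varphi$ is the Fourier transform of an integrable function. Hence the input is regular on $\mathbb R$. This covers Laplace and gamma errors, and a centered normal error with any positive amount of centered Laplace contamination. It does not cover an exactly normal error.

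(b) Let $U_1$ be the position, at an independent unit exponential time, of a diffusion started at $X_1$. Suppose that its generator $L$ is uniformly elliptic, with smooth coefficients that are bounded together with their derivatives. One can take $a=\psi-L^*\psi$, so the input is regular on every open interval contained in $A_1$. The drift and the volatility may vary with the state. A Laplace error is the special case of Brownian motion.

(c) Start from a regular input and, with probability $\delta<1/2$, replace $x_1$ by a draw from an arbitrary Markov kernel $Q(\cdot|x_1)$ on $A_1$. Regularity is preserved, because $(1-\delta)\mathrm{Id}+\delta Q$ is invertible on finite signed measures.

**Definition:** *Two structures are observationally equivalent if they generate the same distribution of $(Y,X)$. The structure $(\tilde r,\tilde n_1,\tilde n_2)$ is a relabeling of $(r,n_1,n_2)$ if, for some $g_1,g_2\in\mathcal R_1$, we have $\tilde n_k=g_k\circ n_k$ and*

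$$\tilde r\big(g_1(u),g_2(v)\big)=r(u,v)\quad\text{for all }u,v. \tag{2.2}$$

By continuity, observationally equivalent structures generate the same distribution of $Y$ given $X=x$ at every $x\in A_1\times A_2$. A relabeling changes only the scales on which the inputs are measured.

**Lemma 1:** *A relabeling leaves $m$ unchanged. Conversely, if two structures have $\tilde m=m$ and the range of $n_1$ is dense in $\mathbb R$, then one is a relabeling of the other.*

**Proof of Lemma 1:** The first statement is immediate. For the second, fix $(x_2,e_2)$, and let $v_0$ and $\tilde v_0$ be the values of $n_2$ and $\tilde n_2$ there. Then $\tilde n_1=g_1\circ n_1$, where $g_1=\tilde r(\cdot,\tilde v_0)^{-1}\circ r(\cdot,v_0)$. Define $g_2$ in the same way. Equation (2.2) holds on the product of the ranges of $n_1$ and $n_2$. Completeness makes the range of $n_2$ dense, so (2.2) holds everywhere. ∎

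**Definition:** *A symmetry of $r$ is a pair $g_1,g_2\in\mathcal R_1$, not both the identity, such that $r(g_1(u),g_2(v))=r(u,v)$ for all $u,v$. The aggregator is periodic if it has a symmetry, and aperiodic otherwise.*

To recognize aperiodic aggregators, let $\phi_y$ be the isoquant at level $y$, defined by $r(u,\phi_y(u))=y$. It is a decreasing diffeomorphism of $\mathbb R$, smooth in $(u,y)$. Define

$$p(u,y)=r_u\big(u,\phi_y(u)\big),\qquad \kappa(u,y)=\frac{\partial\log p(u,y)}{\partial y}=\frac{r_{uv}}{r_u r_v}\big(u,\phi_y(u)\big).$$

Thus $p$ is the marginal product of the first input, and $y\kappa$ is the elasticity of complementarity of Hicks (1970).

**Lemma 2:** *(i) If $(g_1,g_2)$ is a symmetry, then $g_1$ has no fixed point and $\kappa(g_1(u),y)=\kappa(u,y)$ for all $u,y$.*

*(ii) If $\kappa$ does not depend on $u$, then $r$ is additive: $b(r(u,v))=a(u)+c(v)$ for some $a,b,c\in\mathcal R_1$. Every additive aggregator is periodic.*

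**Proof of Lemma 2:** (i) If $g_1(u_0)=u_0$, then $r(u_0,g_2(v))=r(u_0,v)$ for all $v$. This makes $g_2$, and then $g_1$, the identity. Next, differentiating the definition of a symmetry in $u$ gives $g_1'(u)\,p(g_1(u),y)=p(u,y)$. Take the logarithmic derivative in $y$.

(ii) We can write $p(u,y)=a'(u)/b'(y)$, with $a',b'>0$. Then $b(r(u,v))-a(u)$ is a smooth function $c(v)$ with $c'>0$. By Assumption I.2, $a(u)+c(\mathbb R)=b(\mathbb R)$ for every $u$. The interval $c(\mathbb R)$ is therefore invariant under a nonzero translation, and equals $\mathbb R$. In the same way, $a(\mathbb R)=b(\mathbb R)=\mathbb R$. The maps $a^{-1}(a(u)+1)$ and $c^{-1}(c(v)-1)$ form a symmetry. ∎

The two maps of a symmetry move points in opposite directions, and an increasing diffeomorphism without fixed points is a translation in a suitable coordinate. Hence $r$ is periodic exactly when it can be relabeled to satisfy $r(u+1,v-1)=r(u,v)$.

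Periodicity is fragile. By Lemma 2(i), $r$ is aperiodic if, on some isoquant, some value of $\kappa$ is attained on a nonempty bounded set. If $r$ is periodic, $\kappa$ attains a maximum on any given isoquant, say at $(u_0,v_0)$. Add to $r$ a small positive multiple of $(u-u_0)(v-v_0)$ times a cutoff function. The new value of $\kappa$ at $(u_0,v_0)$ is attained on that isoquant only within the support of the cutoff, so the new aggregator is aperiodic.

Lemma 2(i) also shows that the following condition implies aperiodicity.

**Condition D:** If $u\ne u'$, the functions $\kappa(u,\cdot)$ and $\kappa(u',\cdot)$ are not identical.

Condition D holds if complementarity is strictly monotone along a single isoquant. It also holds for $r(u,v)=u+v+(u+2v)^3$, where $\kappa(u,\cdot)$ vanishes only at $y=u/2$.

## 3. Identification of the Basic Model

Our main result is the following.

**Theorem 1:** *Let $(r,n_1,n_2)$ be a structure whose first input is regular on $\mathbb R$, and let $(\tilde r,\tilde n_1,\tilde n_2)$ be any observationally equivalent structure.*

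*(i) There exist $g_1,g_2\in\mathcal R_1$ for which (2.2) holds.*

*(ii) If $r$ is aperiodic, then $\tilde m=m$, and the second structure is a relabeling of the first.*

*(iii) Conversely, let $r\in\mathcal R_2$ be periodic and let $A_1=A_2=\mathbb R$. Then there are two observationally equivalent structures with aggregator $r$ and different functions $m$, one of which has a first input that is regular on $\mathbb R$.*

Appendix A contains the proof. The competing structure is not assumed to be regular or aperiodic.

The idea is as follows. By regularity, the data can be reweighted over $X_1$ so that the first input has any smooth, compactly supported density. A change in the output level from $y$ to $z$ can then be offset exactly, for all values of $X_2$ at once, by moving this density along the map

$$\tau_{z,y}=\phi_z^{-1}\circ\phi_y. \tag{3.1}$$

This offsetting is a property of the observed distribution, so a competing structure must reproduce it with its own maps $\tilde\tau_{z,y}$. Differentiating this requirement leads to the equation

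$$\big[\kappa(\cdot,y)-\tilde\kappa(t,y)\big]\,D_t=0,$$

where $D_t$ is a generalized function that records which true input levels correspond to the level $t$ of the competing input. When $r$ is additive, $\kappa$ is free of $u$, and the equation does not locate $D_t$. When $r$ is aperiodic, it can be used to show that $D_t$ is a point mass. The two structures then match their inputs one to one.

Part (ii) identifies the joint distribution of $(m(x,\varepsilon),m(x',\varepsilon))$ for all $x,x'\in A_1\times A_2$. It gives, for example, the proportion of individuals who gain from a move from $x$ to $x'$. Part (iii) shows that, for sums and products, some further restriction such as the special regressor values of Matzkin (2001) is needed.

### 3.1. Bounded regressors

In examples (a) and (b), regularity on $\mathbb R$ uses a regressor with unbounded support. This can be avoided by imposing Condition D on the model.

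**Theorem 2:** *Let $(r,n_1,n_2)$ be a structure whose first input is regular on some nonempty open interval, and let $(\tilde r,\tilde n_1,\tilde n_2)$ be an observationally equivalent structure. If $r$ and $\tilde r$ satisfy Condition D, then $\tilde m=m$.*

The theorem applies, for instance, when $X$ is supported on an arbitrarily small rectangle, the first input is as in example (b), and the second input has a normal error. The analyst need not know that the inputs have these forms.

### 3.2. Fixing the scales of the inputs

Under the conditions of Theorem 1(ii), only the maps $g_1$ and $g_2$ remain undetermined. Analogues of the first two specifications of Matzkin (2001) remove this freedom.

**Specification I.** Suppose that, at given points $\bar x_k$, the functions $n_k(\bar x_k,\cdot)$ are specified and have range $\mathbb R$. Then each $g_k$ is the identity, so $r$, $n_1$ and $n_2$ are identified.

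**Specification II.** Suppose that the variables are logarithms and that the technology has constant returns to scale:

$$r(u+s,v+s)=r(u,v)+s\quad\text{for all }s. \tag{3.2}$$

The output elasticity of the first input then has the form $p(u,y)=\pi(u-y)$, with $0<\pi<1$. The Cobb-Douglas function is the case of constant $\pi$.

**Corollary:** *Let a structure satisfy (3.2) and have a first input that is regular on $\mathbb R$. If $\pi$ is neither constant nor periodic, then every observationally equivalent structure that satisfies (3.2) is a relabeling of it by translations. In levels, the technology and both inputs are identified up to the units of the inputs.*

**Proof:** If Condition D fails, then $(\log\pi)'$ has a period $d\neq0$, so $\pi(\cdot+d)=c\,\pi(\cdot)$ for some $c>0$. Since $\pi$ is bounded, $c=1$, contrary to the hypothesis. Hence $r$ is aperiodic, and Theorem 1(ii) gives a relabeling $(g_1,g_2)$. By (2.2) and (3.2), the maps $u\mapsto g_k^{-1}(g_k(u+s)-s)$, $k=1,2$, leave $r$ unchanged for each $s$. They must be the identity, so $g_k(u+s)=g_k(u)+s$. ∎

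For example, $\pi$ is strictly monotone when the technology is the sum of two Cobb-Douglas functions with constant returns and different positive exponents.

## 4. More Than Two Latent Inputs

Consider now (1.1), with $r\in\mathcal R_K$ and with Assumption I.1 extended to $K$ inputs, in the true model and in all competing models. We say that $r$ is *nested* along a binary tree with leaves $1,\dots,K$ if it is computed by applying an aggregator in $\mathcal R_2$ at each internal node. It is *sequential* if, for some ordering of the inputs,

$$V_1=U_1,\qquad V_k=r^{(k)}(V_{k-1},U_k)\quad(k=2,\dots,K),\qquad Y=V_K. \tag{4.1}$$

Equation (4.1) describes a stock, such as a skill, that is built from a sequence of unobserved investments and is observed only at the end.

**Theorem 3:** *Suppose that the true $r$ is nested, with an aperiodic aggregator at every node.*

*(i) If all the true inputs are complete and at least $K-1$ of them are regular on $\mathbb R$, then $m$ is identified among the models that are nested along the same tree and have complete inputs.*

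*(ii) If $r$ is sequential and all the true inputs are regular on $\mathbb R$, then $m$ is identified among all the models that have an aggregator in $\mathcal R_K$ and inputs that are regular on $\mathbb R$.*

In part (ii), the competing aggregators need not be separable in any way. A scalar outcome can therefore identify a nonparametric function of arbitrarily many unobservables.

## 5. Estimation

We return to (2.1). For a structure $\theta$ with random function $m_\theta$, let $c_\theta(s,x)=\int_{(0,1)^2}\exp(is\,m_\theta(x,e))\,de$. Following the integrated moment approach of Bierens (1982), define

$$Q_N(\theta)=\int\Big|\frac1N\sum_{j=1}^N\big[\exp(isY^j)-c_\theta(s,X^j)\big]\exp(it'X^j)\Big|^2\omega(ds,dt),$$

where $\omega$ is a standard normal distribution. Let $\hat\theta\in\Theta$ be measurable and satisfy $Q_N(\hat\theta)\le\inf_\Theta Q_N+o_p(1)$.

**Assumption C.1:** The observations $(Y^j,X^j)$ are independent draws from the true structure.

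**Assumption C.2:** $\Theta$ is a set of structures that contains the true one and is compact under locally uniform convergence of $(r,n_1,n_2)$.

**Theorem 4:** *Let Assumptions C.1 and C.2 hold. Suppose either that the true structure satisfies the conditions of Theorem 1(ii), or that its first input is regular on some nonempty open interval and every aggregator in $\Theta$ satisfies Condition D. Then $\sup_C|m_{\hat\theta}-m|\to0$ in probability, for every compact $C\subset A_1\times A_2\times(0,1)^2$.*

## 6. Summary

Under Assumptions I.1–I.3 and regularity of one input on $\mathbb R$, a single outcome identifies the aggregator of two latent inputs up to relabeling. It identifies the entire random function when the aggregator has no symmetry, and this condition on the aggregator cannot be weakened. The argument extends, under the conditions of Theorems 2 and 3, to bounded regressors and to nested technologies with any number of inputs.

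Three questions remain open. We do not know whether regularity can be replaced by completeness, so the case in which both inputs have normal location errors is not covered. With three or more inputs, we do not treat true aggregators that are not nested. We also give no rate of convergence for the estimator.

## Appendix A

We write $f_*\rho$ for the image of a signed measure $\rho$ under a map $f$. Completeness will be used in the following form. If input $k$ is complete and $\rho$ is a finite signed measure on $\mathbb R$, then

$$\int F_k(v|x_k)\,\rho(dv)=0\ \text{ for all }x_k\quad\Longrightarrow\quad\rho=0. \tag{A.1}$$

Indeed, the integral equals $\int h\,dP_k(\cdot|x_k)$, where $h(v)=\rho([v,\infty))$ is bounded and left continuous.

In Lemmas A.1–A.3, we fix two observationally equivalent structures. The first input of $(r,n_1,n_2)$ is regular on the nonempty open interval $I$, and a tilde marks the objects of the other structure. Equality of the conditional cdfs of $Y$ means that, for all $y,x_1,x_2$,

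$$\int F_2(\phi_y(u)|x_2)\,P_1(du|x_1)=\int\tilde F_2(\tilde\phi_y(t)|x_2)\,\tilde P_1(dt|x_1). \tag{A.2}$$

The map $\tau_{z,y}\in\mathcal R_1$ in (3.1) is characterized by $r(\tau_{z,y}(u),\phi_y(u))=z$. Hence its derivative in $z$, at $z=y$, is $1/p(u,y)$. A *generalized function* on $I$ is a continuous linear functional on $C_c^\infty(I)$.

**Lemma A.1:** *For each $\psi\in C_c^\infty(I)$, there is a unique finite signed measure $T\psi$ on $\mathbb R$ such that, for all $y,x_2$,*

$$\int F_2(\phi_y(u)|x_2)\,\psi(u)\,du=\int\tilde F_2(\tilde\phi_y(t)|x_2)\,(T\psi)(dt). \tag{A.3}$$

*Its total mass is $\int\psi$. For each $t\in\mathbb R$, the formula $D_t(\psi)=(T\psi')((-\infty,t])$ defines a generalized function on $I$, and the following hold for all $y,z,t$.*

*(a) If $\psi$ and $\psi\circ\tau_{z,y}$ belong to $C_c^\infty(I)$, then $D_{\tilde\tau_{z,y}(t)}(\psi)=D_t(\psi\circ\tau_{z,y})$.*

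*(b) $T\psi$ has a smooth density, whose value at $t$ is $D_t\big(\psi\,\tilde p(t,y)/p(\cdot,y)\big)$.*

*(c) $[\kappa(\cdot,y)-\tilde\kappa(t,y)]\,D_t=0$.*

**Proof:** Choose $a$ with $\int P_1(\cdot|x_1)\,a(dx_1)=\psi$, and set $T\psi=\int\tilde P_1(\cdot|x_1)\,a(dx_1)$. Both measures have mass $a(A_1)$. Integrating (A.2) with respect to $a$ gives (A.3). By (A.1), applied to images under the bijection $\tilde\phi_y$, equation (A.3) at any *single* value of $y$ determines $T\psi$. In particular, $T$ is well defined and linear.

Restrict $T$ to the Fréchet space of smooth functions supported in a given compact subset of $I$. If $\psi_j\to\psi$ in this space and $T\psi_j\to\rho$ in total variation, then (A.3) passes to the limit, so $\rho=T\psi$. By (B.1), $T$ is continuous. Therefore $G(\psi,t)=(T\psi)((-\infty,t])$ is a generalized function for each $t$, and so is $D_t(\psi)=G(\psi',t)$.

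Let $\tau=\tau_{z,y}$ and $\tilde\tau=\tilde\tau_{z,y}$, and suppose that $\psi$ and $\tau_*\psi$ belong to $C_c^\infty(I)$. Since $\phi_z\circ\tau=\phi_y$ and $\tilde\phi_z\circ\tilde\tau=\tilde\phi_y$, we have, omitting $x_2$,

$$\int F_2(\phi_z)\,d(\tau_*\psi)=\int F_2(\phi_y)\,d\psi=\int\tilde F_2(\tilde\phi_y)\,d(T\psi)=\int\tilde F_2(\tilde\phi_z)\,d(\tilde\tau_*T\psi).$$

Uniqueness at the level $z$ gives $T(\tau_*\psi)=\tilde\tau_*T\psi$. That is,

$$G(\tau_*\psi,\tilde\tau(t))=G(\psi,t). \tag{A.4}$$

Since $\tau_*\big((\psi\circ\tau)'\big)=\psi'$, statement (a) follows.

Now fix $\psi$, $y$ and $t$. For $z$ near $y$, the functions $\psi_z=(\psi\circ\tau_{z,y})\,\tau_{z,y}'$ are supported in a fixed compact subset of $I$, and $(\tau_{z,y})_*\psi_z=\psi$. By (A.4),

$$G(\psi,\tilde\tau_{z,y}(t))=G(\psi_z,t).$$

The right side is smooth in $z$ by (B.2), and $z\mapsto\tilde\tau_{z,y}(t)$ is a diffeomorphism. So $G(\psi,\cdot)$ is smooth near $t$. The derivative of $\psi_z$ in $z$, at $z=y$, is $(\psi/p(\cdot,y))'$. Differentiating both sides at $z=y$ therefore gives

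$$\frac{1}{\tilde p(t,y)}\,\frac{\partial G(\psi,t)}{\partial t}=D_t\Big(\frac{\psi}{p(\cdot,y)}\Big),$$

which is (b).

The density in (b) does not depend on $y$. Differentiating its formula in $y$, we obtain

$$D_t\Big(\big[\tilde\kappa(t,y)-\kappa(\cdot,y)\big]\,\frac{\tilde p(t,y)}{p(\cdot,y)}\,\psi\Big)=0.$$

Every element of $C_c^\infty(I)$ has the form $\psi\,\tilde p(t,y)/p(\cdot,y)$, so (c) follows. ∎

Define

$$Z=\{(u,t)\in I\times\mathbb R:\ u\in\operatorname{supp}D_t\}.$$

By Lemma A.1(c),

$$(u,t)\in Z\quad\Longrightarrow\quad\kappa(u,\cdot)=\tilde\kappa(t,\cdot). \tag{A.5}$$

Equivalently, at a point of $Z$, the ratio $p(u,y)/\tilde p(t,y)$ does not depend on $y$.

**Lemma A.2:** *The set $Z$ is not empty. For each $(u_0,t_0)\in Z$, there are $g_1,g_2\in\mathcal R_1$ such that $g_1(u_0)=t_0$, $(u,g_1(u))\in Z$ for all $u\in I$, and*

$$\tilde r(g_1(u),g_2(v))=r(u,v)\quad\text{for all }(u,v)\in I\times\mathbb R. \tag{A.6}$$

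**Proof:** If $Z$ were empty, every $D_t$ would vanish. Lemma A.1(b) would then give $T=0$, which is impossible because $T$ preserves mass.

Given $(u_0,t_0)\in Z$, fix $y_0$, and let $v_0=\phi_{y_0}(u_0)$ and $\tilde v_0=\tilde\phi_{y_0}(t_0)$. Define $g_1,g_2\in\mathcal R_1$ by

$$\tilde r(g_1(u),\tilde v_0)=r(u,v_0),\qquad\tilde r(t_0,g_2(v))=r(u_0,v).$$

Then $g_1(u_0)=t_0$. For $u\in I$, put $z=r(u,v_0)$. We have $u=\tau_{z,y_0}(u_0)$ and $g_1(u)=\tilde\tau_{z,y_0}(t_0)$. Lemma A.1(a), applied to functions supported near $u$, shows that $(u,g_1(u))\in Z$.

Differentiating the definition of $g_1$ gives $g_1'(u)=p(u,z)/\tilde p(g_1(u),z)$. By (A.5), this ratio is the same at every output level. Hence

$$g_1'(u)\,\tilde p(g_1(u),y)=p(u,y)\quad\text{for all }u\in I,\ y\in\mathbb R.$$

For fixed $v$, the two sides of (A.6), as functions of $u$, therefore solve the same differential equation $dy/du=p(u,y)$ on $I$. They agree at $u_0$, and $p$ is smooth, so they agree on $I$. ∎

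**Lemma A.3:** *Suppose that (α) for each $u\in I$ there is at most one $t$ with $(u,t)\in Z$, and (β) $\partial\kappa/\partial u\ne0$ at some $(u_*,y_*)\in I\times\mathbb R$. Then $\tilde m=m$.*

**Proof:** Take $g_1,g_2$ from Lemma A.2. By (α), $Z$ is the graph of $g_1$ over $I$. Relabel the second structure by $(g_1^{-1},g_2^{-1})$. This leaves $\tilde m$ unchanged, replaces $T$ by $(g_1^{-1})_*T$, and replaces $D_t$ by $D_{g_1(t)}$. We may thus assume that

$$\tilde r=r\ \text{ on }I\times\mathbb R,\qquad\operatorname{supp}D_t=\{t\}\ \text{ for }t\in I,\qquad D_t=0\ \text{ for }t\notin I.$$

By Lemma A.1(c), $\zeta D_{u_*}=0$, where $\zeta=\kappa(\cdot,y_*)-\kappa(u_*,y_*)$. By (β), $\zeta$ has a simple zero at $u_*$. Hence every test function that vanishes at $u_*$ coincides near $u_*$ with $\zeta$ times a test function, and is annihilated by $D_{u_*}$. It follows that $D_{u_*}(\psi)=c\,\psi(u_*)$ for some constant $c$.

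For $t\in I$, let $z=r(t,\phi_{y_*}(u_*))$. Then $\tau_{z,y_*}(u_*)=t$, and $\tilde\tau_{z,y_*}(u_*)=t$ because $\tilde r=r$ on $I\times\mathbb R$. Lemma A.1(a) gives $D_t(\psi)=c\,\psi(t)$ for $\psi$ supported near $t$, and hence for all $\psi$. By Lemma A.1(b), $T\psi=c\,\psi$. Since $T$ preserves mass, $c=1$.

Equation (A.3) now shows that $F_2(\cdot|x_2)=\tilde F_2(\cdot|x_2)$ almost everywhere on each open interval $\phi_y(I)$. These intervals cover $\mathbb R$, and cdfs are right continuous. So $\tilde F_2=F_2$. Since $n_2$ and $\tilde n_2$ are the corresponding quantile functions, $\tilde n_2=n_2$.

Finally, (A.2) and (A.1) give $\tilde P_1(\cdot|x_1)=(\tilde\phi_y^{-1}\circ\phi_y)_*P_1(\cdot|x_1)$ for all $y$ and $x_1$. The map $\tilde\phi_y^{-1}\circ\phi_y$ is increasing and continuous, so it carries quantiles to quantiles. Thus $\tilde\phi_y\circ\tilde n_1=\phi_y\circ n_1$ for every $y$. At any $(x,e)$,

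$$m=y\iff n_2=\phi_y(n_1)\iff\tilde n_2=\tilde\phi_y(\tilde n_1)\iff\tilde m=y.\qquad∎$$

**Proof of Theorem 1:** Part (i) is Lemma A.2 with $I=\mathbb R$.

For (ii), suppose that $(u_0,t_0)$ and $(u_0,t_1)$ belong to $Z$. Let $(g_1,g_2)$ and $(h_1,h_2)$ be the corresponding pairs from Lemma A.2. The pair $(g_1^{-1}\circ h_1,\,g_2^{-1}\circ h_2)$ leaves $r$ unchanged. Since $r$ is aperiodic, $g_1=h_1$, so $t_0=t_1$. This proves (α), and (β) follows from Lemma 2(ii). Lemma A.3 gives $\tilde m=m$. Regularity on $\mathbb R$ makes the range of $n_1$ dense, so Lemma 1 gives the relabeling.

For (iii), let $(g_1,g_2)$ be a symmetry, so that $r(g_1(u),v)=r(u,g_2^{-1}(v))$. Let $Q_x$ be the standard Laplace distribution centered at $x$. Define

$$P_1(\cdot|x_1)=Q_{x_1},\qquad P_2(\cdot|x_2)=\tfrac23Q_{x_2}+\tfrac13(g_2^{-1})_*Q_{x_2},$$

$$\tilde P_1(\cdot|x_1)=\tfrac23Q_{x_1}+\tfrac13(g_1)_*Q_{x_1},\qquad\tilde P_2(\cdot|x_2)=Q_{x_2}.$$

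The cdfs are jointly continuous and strictly increasing, so the quantile functions satisfy Assumption I.1. The family $Q_x$ is regular on $\mathbb R$, and hence complete. If a bounded, left continuous $h$ integrates to zero under every $P_2(\cdot|x_2)$, then $2h+h\circ g_2^{-1}\equiv0$. So $\sup|h|\le\frac12\sup|h|$, and $h\equiv0$. Thus both specifications, with the aggregator $r$, are structures. The symmetry makes them observationally equivalent.

If $\tilde m=m$, Lemma 1 gives $\tilde n_1=g\circ n_1$ for some $g\in\mathcal R_1$. Completeness of $Q_x$ then implies $f\circ g=\frac23f+\frac13f\circ g_1$ for every bounded continuous $f$. Choose $u$ with $g_1(u)\ne u$. The identity says that the point mass at $g(u)$ is a proper mixture of the point masses at $u$ and $g_1(u)$, which is impossible. ∎

**Proof of Theorem 2:** If $(u,t)$ and $(u,t')$ belong to $Z$, then $\tilde\kappa(t,\cdot)=\tilde\kappa(t',\cdot)$ by (A.5). Condition D for $\tilde r$ gives $t=t'$, which is (α). Condition D for $r$ gives (β). Apply Lemma A.3. ∎

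For Theorem 3, we need to know that completeness and regularity pass to aggregates.

**Lemma A.4:** *Let $V\in\mathcal R_J$, and consider $V(U_1,\dots,U_J)$ as an input with regressors $(X_1,\dots,X_J)$.*

*(a) Its conditional quantile function is continuous.*

*(b) If the $J$ inputs are complete, so is the aggregate.*

*(c) If the $J$ inputs are regular on $\mathbb R$, then every $\Psi\in C_c^\infty(\mathbb R^J)$ equals $\int\bigotimes_kP_k(\cdot|x_k)\,a(dx)$ for some finite signed measure $a$, and the aggregate is regular on $\mathbb R$.*

**Proof:** (a) The conditional distribution has connected support, so its quantile function is continuous in the rank. The distribution is weakly continuous in $x$, so each quantile is continuous in $x$. Monotonicity in the rank gives joint continuity.

(b) Let $h$ be bounded and left continuous, with $E[h(V(U))|X=x]=0$ for all $x$. For fixed $x_2,\dots,x_J$, the function $u_1\mapsto E[h(V(u_1,U_2,\dots,U_J))|x_2,\dots,x_J]$ is bounded and left continuous. It vanishes by completeness of the first input. Repeating the argument for each input gives $h\circ V\equiv0$, so $h\equiv0$.

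(c) Let $\Psi$ be supported in $(-M,M)^J$, and let $\mathcal N_k$ be the kernel of the bounded map $a\mapsto\int P_k\,da$. Regularity defines a linear map from the smooth functions supported in $[-2M,2M]$ to the Banach space of finite signed measures on $A_k$ modulo $\mathcal N_k$. Its graph is closed. By (B.1), there are $C$ and $q$ such that each such function $\psi$ has a mixing measure of total variation at most $C\|\psi\|_{C^q}$.

Expand $\Psi$ in a real Fourier series on $[-2M,2M]^J$. Multiply by $\prod_k\chi(u_k)$, where $\chi$ is smooth, is supported in $[-2M,2M]$, and equals one on $[-M,M]$. This writes $\Psi$ as a series of products of functions of one variable. The coefficients decrease faster than any power of the frequency, while the $C^q$ norms of the factors grow polynomially. The corresponding series of product measures therefore converges in total variation, and its sum is the required $a$.

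Given $\psi\in C_c^\infty(\mathbb R)$, apply this to

$$\Psi(u)=\beta(u_1,\dots,u_{J-1})\,\psi(V(u))\,\frac{\partial V(u)}{\partial u_J},$$

where $\beta$ is a smooth, compactly supported density, omitted when $J=1$. Then $V_*\Psi=\psi$, so the aggregate is regular. ∎

**Proof of Theorem 3:** We use induction on $K$. For $K=1$, the functions $m$ and $\tilde m$ are both the conditional quantile function of $Y$.

(i) At the root, write $r=R(V,W)$ and $\tilde r=\tilde R(\tilde V,\tilde W)$, where the two branches involve the same groups of inputs in both models. By Lemma A.4, all four branches are complete and have continuous quantile functions, and at least one true branch is regular on $\mathbb R$. Call that branch the first input. Theorem 1(ii), applied to the quantile functions of the branches, gives $g_1,g_2\in\mathcal R_1$ with $\tilde R(g_1(\cdot),g_2(\cdot))=R$. It also shows that $g_1^{-1}\circ\tilde V$ and $g_2^{-1}\circ\tilde W$ have the same conditional distributions as $V$ and $W$. By the induction hypothesis, they coincide with $V$ and $W$ as functions of $(x,e)$. Hence $\tilde m=m$.

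(ii) Order the inputs as in (4.1), so that $r=R(V(u_1,\dots,u_{K-1}),u_K)$. It suffices to show that $\tilde r=\tilde R(\tilde V(t_1,\dots,t_{K-1}),t_K)$ for some $\tilde R\in\mathcal R_2$ and $\tilde V\in\mathcal R_{K-1}$. The induction step of (i) then applies. For $K=2$ there is nothing to show, so let $K\ge3$.

Let $\phi_y$ be the isoquants of $R$. For $t\in\mathbb R^{K-1}$, define $\tilde\phi_y(t)$ by $\tilde r(t,\tilde\phi_y(t))=y$. Suppose that $\Psi\in C_c^\infty(\mathbb R^{K-1})$ satisfies $(\tilde\phi_0)_*\Psi=0$. By Lemma A.4(c), $\Psi$ is a mixture, with some signed weight $a$, of the joint distributions of the first $K-1$ *competing* inputs. Let $\rho$ be the mixture, with the same weight, of the conditional distributions of the true $V$. Observational equivalence gives

$$\int\tilde F_K(\tilde\phi_y(t)|x_K)\,\Psi(t)\,dt=\int F_K(\phi_y(w)|x_K)\,\rho(dw)\quad\text{for all }y,x_K.$$

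The left side vanishes at $y=0$, so $\rho=0$ by (A.1). The left side therefore vanishes for every $y$, and (A.1) gives $(\tilde\phi_y)_*\Psi=0$ for every $y$.

Let $\xi$ be any smooth vector field with $\xi\cdot\nabla\tilde\phi_0=0$, and take $\Psi=\operatorname{div}(\beta\xi)$ with $\beta\in C_c^\infty(\mathbb R^{K-1})$. Integration by parts shows that $(\tilde\phi_0)_*\Psi=0$. Consequently

$$0=\int\tilde\phi_y\,\Psi\,dt=-\int\beta\;\xi\cdot\nabla\tilde\phi_y\,dt.$$

Since $\beta$ and $\xi$ are arbitrary, $\nabla\tilde\phi_y$ is everywhere parallel to $\nabla\tilde\phi_0$. Each level set of $\tilde\phi_0$ is a graph over $\mathbb R^{K-2}$, and so is connected. Hence every $\tilde\phi_y$ is constant on it.

It follows that $\tilde r(t,t_K)$ depends on $t$ only through $\tilde V=-\tilde\phi_0$, which belongs to $\mathcal R_{K-1}$. Let $\gamma$ be the inverse of $\tilde V(\cdot,0,\dots,0)$. Then $\tilde R(w,t_K)=\tilde r(\gamma(w),0,\dots,0,t_K)$ belongs to $\mathcal R_2$ and gives the required representation. ∎

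**Proof of Theorem 4:** Define $Q(\theta)$ as $Q_N(\theta)$, with the expectation in place of the sample mean. The summands are bounded and, by dominated convergence, continuous in $\theta$. Apply (B.3) for each $(s,t)$, and then use bounded convergence. This shows that $Q$ is continuous and that $E\sup_\Theta|Q_N-Q|\to0$. Since $Q$ vanishes at the true structure, $Q(\hat\theta)\to0$ in probability.

If $Q(\theta)=0$, then $\theta$ generates the true characteristic function of $(Y,X)$, so $m_\theta=m$ by Theorem 1(ii) or Theorem 2. For each $\delta>0$, the set $\{\theta\in\Theta:\sup_C|m_\theta-m|\ge\delta\}$ is compact, so $Q$ is bounded away from zero on it. The probability that $\hat\theta$ lies in this set therefore tends to zero. ∎

## Appendix B

The proofs use the following standard results.

**(B.1)** A linear map from a Fréchet space to a Banach space is continuous if its graph is closed (Rudin (1991, Theorem 2.15)).

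**(B.2)** Let $D$ be a generalized function on $I$. Let $\psi_z(u)$ be smooth in $(z,u)$, with support in a fixed compact subset of $I$ for $z$ in an open interval. Then $z\mapsto D(\psi_z)$ is smooth there, with derivative $D(\partial\psi_z/\partial z)$ (Hörmander (1990, Theorem 2.1.3)).

**(B.3)** Let $W^j$ be i.i.d., and let $\Theta$ be a compact metric space. If $f(w,\theta)$ is bounded, measurable in $w$ and continuous in $\theta$, then $\sup_\Theta|N^{-1}\sum_jf(W^j,\theta)-Ef(W^1,\theta)|\to0$ almost surely. This is the strong law of large numbers in the separable Banach space $C(\Theta)$ (Ledoux and Talagrand (1991, Corollary 7.10)).
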